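# Partially Irrational Play Can Nearly Minimize the Monitoring Objective of a Large Visual Sensor Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the exploration rate of payoff-based partially irrational play, the learning algorithm of Hatanaka, Wasa and Fujita for camera networks, can be chosen independently of the number of cameras. For any $\eta>0$, we first construct a line of identical cameras that satisfies their assumptions and has the following behavior. If the exploration rate $\varepsilon$ vanishes before the size $n$ grows, the cameras maximize the global objective. With the limits in the opposite order, they settle in the lowest $\eta$-fraction of its range, even when started at the optimum. We then give an asymptotically exact performance formula, uniform in $n$, and show that the proposed cooling schedule reaches near-optimal performance only after $\exp(\Theta(n^2))$ rounds. The cause is the constant $\kappa<1$ in the probability of an irrational decision, which affects no resistance. Finally, we prove that $\kappa=1$ makes every suitably scaled line network near-optimal in either order of limits.

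## I. Introduction

Monitoring a wide area takes many cameras, each of which interacts with only a few others. A distributed algorithm for this task should therefore be tunable from local data, and extending the network should not invalidate the tuning.

Hatanaka, Wasa and Fujita [1] formulate monitoring by Pan-Tilt-Zoom (PTZ) cameras as a potential game and solve it by *partially irrational play* (see also [2]). A camera tries a new action with probability $\varepsilon$. If its utility falls by $\Delta$, it nevertheless keeps the action with probability $\kappa\varepsilon^{\Delta}$, where $\kappa\le 1/2$. They show that, on a given network, an optimal joint action is played with high probability once $\varepsilon$ is small enough. How small is left unquantified.

Exact optimality cannot be expected when $\varepsilon$ is fixed and $n$ grows, since some camera is nearly always exploring. One would still expect a small loss *per camera*. This paper shows that the expectation fails as badly as it can: almost the whole range of the objective may be lost. It also identifies the responsible parameter and shows how to reset it.

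### Related Works and Contributions

The algorithm of [1] descends from [3], [4] and is analyzed by resistance trees [5], which retain only the powers of $\varepsilon$ in the transition probabilities. For log-linear learning the stationary law is a Gibbs distribution [6], so the loss per agent vanishes with the noise, uniformly in $n$. Size-independent waiting times are known for that rule in coordination games on close-knit graphs [7]. Perturbations of it are treated in [8], [9], with error bounds that grow with the number of joint actions.

The order of the small-noise and large-population limits matters for some imitative dynamics [10], but not for two-strategy noisy best response [11]. The closest earlier work is Miękisz's distinction between stochastic stability and *ensemble stability* on lattices [12], which concerns the selection among Nash configurations under best-response and log-linear rules. To our knowledge, no earlier example shows a rule that maximizes one fixed local potential at every size, yet nearly minimizes it in the large-network limit.

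We borrow several ideas from statistical mechanics. The construction is a ratchet [13] driving an exclusion process against a reservoir, as in the reverse-bias regime of [14]. That local rates can produce a long-range effective energy is known from the ABC model [15]. The proofs use entropy dissipation [16], [17] and path comparison [18].

This paper contributes:

- a homogeneous network on which the two limits give nearly opposite performance, with a formula for all sizes in between;
- the resulting time scale of the cooling schedule of [1];
- a size-independent guarantee for $\kappa=1$, which shows that two rules with identical resistances can perform at opposite extremes on the same large network.

## II. Visual Sensor Networks and Environment

Camera $v_i$, $1\le i\le n$, has an action set $\mathcal A_i$ with at most $q$ elements. From action $a_i$ it can move within a set $\mathcal C_i(a_i)\ni a_i$. The other elements of this set are the *neighbors* of $a_i$. We keep Assumption 1 of [1] throughout.

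**Assumption 1.** On each $\mathcal A_i$, the neighbor relation is symmetric and connected, and every action has at least two neighbors.

The environment is a finite set of polygons. Each action $a_i$ makes some polygons visible and assigns a value $W_{i,j}(a_i)\ge0$ to each visible polygon $r_j$. We treat the visibility sets and values as the data of the problem, and do not specify a three-dimensional scene producing them. The network is a *line network* if each polygon can be seen by only one camera or by two consecutive cameras.

## III. Global Objective and Utility Function

### A. Global Objective and Potential Games

We use the first reward rule of [1]: a polygon earns the largest value assigned to it, or zero if it is unseen. The objective $W(a)$ is the total reward, and the utility $U_i(a)$ is the marginal contribution of $v_i$ to $W$. Thus a unilateral move changes $U_i$ and $W$ equally. On a line network, $U_i$ depends only on $(a_{i-1},a_i,a_{i+1})$.

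**Lemma 1.** Let $a_0$ be a fixed symbol, let $s>0$, and let
$$\Phi(a)=\sum_{i=1}^n w_i(a_{i-1},a_i)$$
for arbitrary real functions $w_i$. Then some line network has $W=s\Phi+\mathrm{const}$.

*Proof.* See Appendix A. ∎

We therefore specify networks by $\Phi$ and the scale $s$. The scale serves to meet Assumption 3 of [1].

**Assumption 2.** A unilateral move to a neighboring action changes $W$ by less than $1/2$.

Performance at round $k$ is measured by the *score*
$$S(k)=\frac{\mathbb E\,W(a(k))-\min W}{\max W-\min W}\in[0,1].$$

### B. The Ratchet Network

Fix an integer $K\ge1$. Every camera has the action set
$$a_i=(\sigma_i,p_i,\alpha_i,\beta_i)\in\mathbb Z_4\times\{0,1,2\}\times\mathbb Z_{K+2}\times\mathbb Z_{K+2}.$$
We call $\sigma_i$ the *mode* and $p_i$ the *phase*. A camera is *engaged* if $\sigma_i=0$, and *disengaged* otherwise.

Each action has four neighbors, reached by $\sigma_i\to\sigma_i\pm1$, by the *forward step*, and by its inverse, the *backward step*. The forward step is defined as follows.

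- If $p_i<2$, it increases $p_i$ by one.
- If $p_i=2$, it sets $p_i=0$ and increases $\alpha_i$ by one. If the camera is engaged, it also increases $\beta_i$ by one. This step and its inverse are called *carries*.

Assumption 1 holds, since $\alpha_i$ can be advanced with or without $\beta_i$.

Put $\beta_0=0$ and define the *buffers*
$$x_i=\beta_{i-1}-\alpha_i \pmod{K+2},\qquad x_i\in\{-1,0,\dots,K\}.$$
The value $-1$ is a *fault*. The *ratchet network* $\Gamma_K$ is given by
$$w_i(a_{i-1},a_i)=f(x_i)+p_i-g(\sigma_i), \tag{1}$$
where
$$f(x)=x\ \ (0\le x\le K),\qquad f(-1)=-42,\qquad (g(0),g(1),g(2),g(3))=(0,42,1,42).$$
This local rule depends on none of $i$, $n$, $\varepsilon$, $\kappa$.

The variables $x_i,p_i,\sigma_i$ can be set independently, so $\max\Phi=(K+2)n$ and $\min\Phi=-84n$. The largest unilateral change of $\Phi$ is $K+86$, made by a backward carry that removes two faults. Hence, for $n\ge2$, Assumption 2 is equivalent to
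$$0<s<\frac1{2K+172}. \tag{2}$$

It helps to regard $x_i$ as a number of valuable particles. A forward carry by an engaged camera moves one particle from buffer $i$ to buffer $i+1$. A forward carry by a disengaged camera, or by $v_n$, discards the particle.

## IV. Learning Algorithm

We recall Payoff-based Homogeneous Partially Irrational Play (PHPIP) from [1], allowing any $\kappa\in(0,1]$. Let $\varepsilon\in(0,1/2]$, and let the initial state $(a(0),a(1))$ be any feasible pair. At round $k\ge2$, put $\Delta_i=U_i(a(k-2))-U_i(a(k-1))$. The cameras then act concurrently and independently.

- With probability $\varepsilon$, camera $v_i$ *explores*. It picks a uniform neighbor of $a_i(k-1)$, excluding $a_i(k-2)$ if $\Delta_i>0$.
- If it does not explore and $\Delta_i\le0$, it repeats $a_i(k-1)$.
- If it does not explore and $\Delta_i>0$, it repeats $a_i(k-1)$ with probability $\kappa\varepsilon^{\Delta_i}$, and otherwise returns to $a_i(k-2)$.

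Every feasible move has positive probability, so the chain is irreducible and aperiodic, and $S_{n,\varepsilon}=\lim_kS(k)$ exists. The resistances do not depend on $\kappa$. Write
$$\lambda=\varepsilon^s,\qquad n^*=\frac{\log(1/\lambda)}{\log(1/\kappa)}\ \ (\kappa<1),\qquad G_\rho(x)=\frac{\rho^x}{1+\rho+\dots+\rho^K}.$$

**Theorem 1.** Fix $K\ge1$, $\kappa\in(0,1)$ and any $s$ satisfying (2). There are $C,\varepsilon_0>0$ such that PHPIP on $\Gamma_K$ has the following properties for all $\varepsilon\le\varepsilon_0$, all $n$, all initial states and all rounds $k\ge\varepsilon^{-2}$. For every camera $j$ and $0\le x\le K$,
$$\Big|\mathrm{Prob}\big[x_j(k)=x,\ p_j(k)=2,\ \sigma_j(k)=0\big]-G_{\rho_j}(x)\Big|\le C\sqrt\lambda,\qquad \rho_j=\frac{\kappa^{\,n-j+1}}{\lambda}. \tag{3}$$
Moreover,
$$\left|S(k)-\frac{86+K\min\{1,n^*/n\}}{K+86}\right|\le\frac{C}{\log(1/\varepsilon)}. \tag{4}$$

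In particular,
$$\lim_{\varepsilon\to0}S_{n,\varepsilon}=1\ \text{ for every }n,\qquad\text{but}\qquad \lim_{\varepsilon\to0}\limsup_{n\to\infty}S_{n,\varepsilon}=\frac{86}{K+86}.$$
The first limit agrees with [1]. The second is arbitrarily small for large $K$. By (3), only about $n^*$ cameras hold full buffers, apart from a fraction $O(\sqrt\lambda)$ of the network.

The inhomogeneous version, PIPIP, uses $\varepsilon(k)=k^{-1/(n(D+1))}$, where $D$ is the diameter of the action graph.

**Theorem 2.** Fix $K,\kappa,s$ as in Theorem 1. There are $C,\varepsilon_0>0$ such that, for $n\ge2$, PIPIP on $\Gamma_K$ satisfies (3) and (4) with $\varepsilon=\varepsilon(k)$ whenever $\varepsilon(k)\le\varepsilon_0$. Consequently, for each $\tau>0$,
$$\lim_{n\to\infty}S\Big(\big\lceil\kappa^{-\tau(D+1)n^2/s}\big\rceil\Big)=\frac{86+K\min\{1,\tau\}}{K+86}. \tag{5}$$

The ascent to the optimum thus takes $\exp(\Theta(n^2))$ rounds, although there are only $\exp(O(n))$ joint actions.

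The remaining value, $\kappa=1$, is excluded in [1].

**Theorem 3.** Let $\kappa=1$, and fix $q$ and $0<s\le1/28$. There are $C,\varepsilon_0>0$ such that, on every line network with $W=s\Phi+\mathrm{const}$ and $0\le w_i\le1$, PHPIP satisfies
$$\max\Phi-\mathbb E\,\Phi(a(k))\le 6+\frac{Cn}{\log(1/\varepsilon)}$$
for all $\varepsilon\le\varepsilon_0$, all $n$, all initial states and all $k\ge\varepsilon^{-2}$.

After normalizing (1), Theorem 3 applies to $\Gamma_K$ whenever $s\le1/(28(K+86))$. By Theorem 1, its conclusion is therefore false for every other $\kappa\in(0,1]$.

## V. Large Network Analysis

Below, $\varepsilon$ is sufficiently small. Implied constants may depend on $K,\kappa,s,q$, but never on $n$, $\varepsilon$ or the initial state.

### A. Preliminary: Fundamentals of Entropy Dissipation

Consider a continuous-time Markov chain on a finite set $\Omega$, with rates $r(y,y')$ and law $\nu_t$ at time $t$. Suppose that $\pi>0$ is a probability vector for which the *conductance* $c(y,y')=\pi(y)r(y,y')$ is symmetric. For a law $\nu$ and a set $E$ of unordered pairs, put
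$$\psi=\sqrt{\nu/\pi},\qquad H(\nu)=\sum_y\nu(y)\log\frac{\nu(y)}{\pi(y)},\qquad \mathcal D_E(\nu)=\sum_{\{y,y'\}\in E}c(y,y')\big(\psi(y)-\psi(y')\big)^2 .$$
We omit $E$ when it contains all pairs. The next lemma collects standard estimates.

**Lemma 2.**

(i) $H(\nu_t)$ is nonincreasing. Every time interval of length $\tau$ contains a $t$ with $\mathcal D(\nu_t)\le\log(1/\min\pi)/(4\tau)$.

(ii) If the total jump rate is at most $\Lambda$, then $\|\nu_t-\nu_{t'}\|_{TV}\le\sqrt\Lambda\,|\sqrt t-\sqrt{t'}|$.

(iii) Assign to each $y$ in a set $Y\subseteq\Omega$ a path $y=y^0,y^1,\dots,y^m$. Suppose that each step either stays put or uses a pair in $E$ of conductance at least $\theta\pi(y)$. Suppose also that each map $y\mapsto y^u$ is at most $J$-to-one. Then
$$\sum_{y\in Y}\pi(y)\big(\psi(y)-\psi(y^m)\big)^2\le\frac{2m^2J}{\theta}\,\mathcal D_E(\nu).$$

*Proof.* See Appendix B. ∎

### B. Auxiliary Results

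Define the *sequential process* $X(t)$ as follows. At the rings of its own rate-one Poisson clock, each camera proposes a uniform neighbor of its action. The proposal is accepted if $\Phi$ does not fall. If $\Phi$ falls by $u>0$, it is accepted with probability $\kappa\lambda^u$.

When $n\varepsilon$ is large, many cameras explore in the same round. We therefore compare PHPIP with $X$ only locally.

**Lemma 3.** Consider a line network, $T\ge1$ and a round $k\ge T/\varepsilon+q^3+3$. There is an initial law for $X$ such that, for every $j$, the laws of $(a_{j-1}(k),a_j(k))$ and $(X_{j-1}(T),X_j(T))$ differ in total variation by $O(T^3\varepsilon+e^{-T})$.

*Proof.* See Appendix C. ∎

On $\Gamma_K$, disengaged cameras are rare but long-lived.

**Lemma 4.** Given $X(0)$, the modes are independent Markov chains, driven only by the mode proposals. An even mode is left at rate at most $\lambda^{41}$. At time $t_0=\lambda^{-42}$,
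$$\lambda/2\le\mathrm{Prob}[\sigma_i\ne0]\le2\lambda,\qquad \mathrm{Prob}[\sigma_i\text{ is odd}]=O(\lambda^{42}).$$

*Proof.* See Appendix D. ∎

These cameras cut the line into blocks. The *block process* of length $\ell$ has states $y=(x_i,p_i)_{i=1}^\ell$. Each camera proposes its forward and backward steps at rate $1/4$ each. A forward carry of camera $i$ lowers $x_i$ by one and, if $i<\ell$, raises $x_{i+1}$ by one, modulo $K+2$. Acceptance is as for $X$, with $\Phi$ replaced by
$$\Psi(y)=\sum_{i=1}^\ell\big(f(x_i)+p_i\big).$$

Consider the steps between fault-free states. A forward step that is not a carry raises $\Psi$ by $1$. A forward carry lowers $\Psi$ by $2$, or by $3$ if $i=\ell$. It follows that every step raising $\Psi$ lowers
$$F(y)=\sum_{i=1}^\ell\big((\ell-i+1)x_i-p_i\big)$$
by exactly one. The fault-free steps therefore satisfy detailed balance for
$$\pi(y)\propto\lambda^{-\Psi(y)}\,\kappa^{F(y)}. \tag{6}$$

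Equation (6) explains Theorem 1. Resistances see only the first factor. But $F$ varies on the scale $\ell^2$ and $\Psi$ on the scale $\ell$, so the second factor dominates in a long block. The next lemma shows that this effect develops before the block breaks up.

**Lemma 5.** Let $\kappa<1$, $j\le\ell\le3\lambda^{-2}$ and $t_1=\lambda^{-5}+\lambda^{-36}$. From any initial state, the block process satisfies
$$\mathrm{Prob}\big[x_j(t_1)=x,\ p_j(t_1)=2\big]=G_\rho(x)+O(\sqrt\lambda),\qquad \rho=\kappa^{\ell-j+1}/\lambda,$$
for $0\le x\le K$.

*Proof.* See Appendix E. ∎

### C. Proof of Theorems

#### Proof of Theorem 1

Put $T=t_0+t_1=O(\lambda^{-42})$. By (2), $\varepsilon\le\lambda^{174}$. Hence Lemma 3 applies to all $k\ge\varepsilon^{-2}$, with error $O(\lambda)$. It suffices to prove (3) for $X(T)$, from an arbitrary deterministic $X(0)$.

At time $t_0$, let $j^-$ be the last disengaged camera before $j$, or $0$ if there is none. Let $j^+$ be the first disengaged camera at or after $j$, or $n$ if there is none. With $L=\lceil\lambda^{-2}\rceil$, consider three events:

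1. $j-j^-\le L$ and $j^+-j\le L$.
2. No camera within distance $L$ of $j$ changes mode during $[t_0,T]$.
3. Every camera $i$ with $j\le i<j+2n^*$ is engaged at time $t_0$.

By Lemma 4, their failure probabilities are at most $2(1-\lambda/2)^L$, $O(L\lambda^{42}+Lt_1\lambda^{41})$ and $O(\lambda n^*)$, respectively. Each is $O(\sqrt\lambda)$.

Condition on $X(t_0)$ and on all mode proposals and their outcomes, and assume the three events. The forward and backward proposals after $t_0$ remain independent Poisson processes. Camera $j^-$, if present, does not change the buffer to its right, and neither does camera $j^+$. Thus cameras $j^-+1,\dots,j^+$ run a block process of length at most $2L\le3\lambda^{-2}$. Also $\sigma_j(T)=0$.

Lemma 5 now applies with $\rho=\kappa^{j^+-j+1}/\lambda$. If $j^+=n$, then $\rho=\rho_j$. Otherwise $j^+\ge j+2n^*$, so $\rho_j\le\rho\le\lambda$ and $G_\rho=G_{\rho_j}+O(\lambda)$. This proves (3).

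Let $\mu(\rho)$ be the mean of $G_\rho$. By (1) and (3), $\mathbb E\,w_j=\mu(\rho_j)+2+O(\sqrt\lambda)$. We have $\mu(\rho)=O(\rho)$ for $\rho\le1$, and $\mu(\rho)=K-O(1/\rho)$ for $\rho\ge1$. Since $\rho_j=\kappa^{\,n-j+1-n^*}$, summing geometric series gives
$$\sum_{j=1}^n\mu(\rho_j)=K\min\{n,n^*\}+O(1).$$
This yields (4) for $n\ge n^*/2$. For $n<n^*/2$, every $\mu(\rho_j)$ equals $K-O(\sqrt\lambda)$, which again yields (4). ∎

#### Proof of Theorem 2

Put $\varepsilon=\varepsilon(k)$ and $m=\lceil\varepsilon^{-2}\rceil$. Since $n,D\ge2$, we have $k\ge\varepsilon^{-6}$. For $k-m\le k'\le k$,
$$0\le\log\varepsilon(k')-\log\varepsilon\le\frac{2m}{nk}.$$
For rates at most $1/2$, both $\varepsilon$ and $\varepsilon^\Delta$ are $1$-Lipschitz functions of $\log\varepsilon$, for every $\Delta>0$. Replacing $\varepsilon(k')$ by $\varepsilon$ therefore changes each camera's decision law by at most $4m/(nk)$.

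Over the last $m$ rounds, PIPIP can thus be coupled with PHPIP, started from the same state, with failure probability at most $4m^2/k=O(\varepsilon^2)$. Theorem 1 gives (3) and (4). At the rounds in (5), $\varepsilon(k)\to0$ and $n^*/n\to\tau$. ∎

#### Proof of Theorem 3

Let $d_i(a_i)\le q$ be the number of neighbors of $a_i$. For $\kappa=1$, the process $X$ is reversible for
$$\pi(a)\propto\lambda^{-\Phi(a)}\prod_i d_i(a_i).$$
Every move $a\to a'$ has conductance at least $\min\{\pi(a),\pi(a')\}/q$.

Fix a maximizer $a^*$. For an interval $I$ of cameras, let $\Phi_I$ be the sum of the terms $w_i$ with $i-1,i\in I$. Let $a^I$ be $a$ with its actions on $I$ replaced by those of $a^*$. At most two terms of $\Phi$ cross the boundary of $I$, so
$$\Phi(a^I)-\Phi(a)\ \ge\ \Phi_I(a^*)-\Phi_I(a)-2\ \ge\ -4. \tag{7}$$
The second inequality holds because inserting the actions of $a$ on $I$ into $a^*$ cannot increase $\Phi$.

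Put $\ell=\lfloor\log(1/\lambda)/\log q\rfloor$, so that $q^\ell\le1/\lambda$. Partition the line into $\lceil n/\ell\rceil$ intervals $I$ of length at most $\ell$, and define
$$Y_I=\{a:\ \Phi_I(a^*)-\Phi_I(a)\ge5\}.$$
Join each $a\in Y_I$ to $a^I$ by moving the cameras of $I$ one after another, from left to right, along shortest paths. Pad the path to length $q\ell$.

Apply (7) to the completed part of $I$, and allow a further loss of $2$ for the moving camera. This shows that $\Phi\ge\Phi(a)-6$ along the path. The degree factors change by a factor of at most $q^\ell$. Hence $\pi\ge\lambda^7\pi(a)$ along the path, and (7) also gives $\pi(a)\le\lambda^2\pi(a^I)$.

Let $E_I$ be the set of moves of cameras in $I$. Lemma 2(iii), with $J=q^\ell$ and $\theta=\lambda^7/q$, gives for every law $\nu$
$$\nu(Y_I)\le2\sum_{a\in Y_I}\pi(a)\psi(a^I)^2+2\sum_{a\in Y_I}\pi(a)\big(\psi(a)-\psi(a^I)\big)^2\le2\lambda+4q^3\ell^2\lambda^{-8}\,\mathcal D_{E_I}(\nu).$$

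Set $T=\lambda^{-9}$. Since $\log(1/\min\pi)=O(n\ell)$, Lemma 2(i) provides $t\le T$ with $\mathcal D(\nu_t)=O(n\ell\lambda^9)$. The sets $E_I$ are disjoint, and one term $w_i$ per interval is missing from $\sum_I\Phi_I$. Therefore
$$\max\Phi-\mathbb E\,\Phi(X(t))\le\sum_I\big(6+|I|\,\nu_t(Y_I)\big)\le6\lceil n/\ell\rceil+O(n\ell^4\lambda)\le6+O(n/\ell).$$

It remains to pass from $t$ to $T$. The quantity $H(\nu)+\log(1/\lambda)\,\mathbb E_\nu\Phi$ equals a constant minus the sum of the Shannon entropy of $\nu$ and $\mathbb E_\nu\sum_i\log d_i$. That sum lies in $[0,2n\log q]$. Thus $H(\nu_T)\le H(\nu_t)$ implies
$$\mathbb E\,\Phi(X(T))\ge\mathbb E\,\Phi(X(t))-2n/\ell .$$
Finally, $T^3\varepsilon\le\lambda$ because $s\le1/28$. Lemma 3 transfers the bound to PHPIP at every round $k\ge\varepsilon^{-2}$, at a cost $O(n\lambda)$. ∎

## VI. Case Study

Take $K=8514$ and $s=1/240800$, so that Theorems 1 and 3 both apply. Since $|\mathcal C_i(a_i)|=5$, the value $\kappa=1/2$ satisfies the parameter conditions of both convergence theorems of [1]. The limiting scores are as follows.

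| Rule | $\varepsilon\to0$, then $n\to\infty$ | $n\to\infty$, then $\varepsilon\to0$ |
|---|---|---|
| PHPIP, $\kappa=1/2$ | $1$ | $0.01$ |
| PHPIP, $\kappa=0.999$ | $1$ | $0.01$ |
| PHPIP, $\kappa=1$ | $1$ | $1$ |

For comparison, uniformly random actions score about $0.50$.

The constants have not been optimized, and the exploration rates covered by the proofs are extremely small. The example limits what can be guaranteed under the assumptions of [1]. It does not conflict with the five-camera experiment reported there.

## VII. Conclusions

We have shown that partially irrational play can be optimal on every finite member of a homogeneous family of networks and still nearly minimize the objective in the large-network limit. Resistances alone therefore cannot certify performance per camera. On suitably scaled line networks, $\kappa=1$ is the only value in $(0,1]$ that gives a size-independent guarantee of near-optimality. We have not determined whether, for $\kappa=1$, Assumption 2 alone can replace the scaling condition of Theorem 3.

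## Appendix A: Proof of Lemma 1

Let $\bar w$ bound all the $w_i$ from above. For $i\ge2$ and $(b,b')\in\mathcal A_{i-1}\times\mathcal A_i$, create a polygon that $v_{i-1}$ sees exactly at action $b$, and that $v_i$ sees exactly at action $b'$. Both cameras assign it the value $z_i(b,b')=s(\bar w-w_i(b,b'))\ge0$. For fixed $i$, these polygons earn
$$\sum_{b'}z_i(a_{i-1},b')+\sum_bz_i(b,a_i)-z_i(a_{i-1},a_i).$$
Their total over $i$ is therefore $s\Phi(a)-\sum_ih_i(a_i)$ for some functions $h_i$ of single actions. Give each camera one private, always visible polygon of value $h_i(a_i)-\min h_i$. ∎

## Appendix B: Proof of Lemma 2

(i) Detailed balance gives
$$-\frac{d}{dt}H(\nu_t)=\sum_{\{y,y'\}}c(y,y')\big(\psi(y)^2-\psi(y')^2\big)\log\frac{\psi(y)^2}{\psi(y')^2}\ \ge\ 4\mathcal D(\nu_t),$$
since $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$. Integrate, and use $0\le H\le\log(1/\min\pi)$.

(ii) Represent the chain as a discrete-time chain run for a Poisson number of steps with mean $\Lambda t$. Poisson laws with means $u,v$ have Hellinger affinity $A=e^{-(\sqrt u-\sqrt v)^2/2}$. Their total variation distance is at most $\sqrt{1-A^2}\le|\sqrt u-\sqrt v|$.

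(iii) By the Cauchy–Schwarz inequality, the term indexed by $y$ is at most
$$\frac m\theta\sum_{u:\,y^{u-1}\ne y^u} c(y^{u-1},y^u)\big(\psi(y^{u-1})-\psi(y^u)\big)^2.$$
For each $u$, a given unordered pair arises from at most $2J$ starting points. ∎

## Appendix C: Proof of Lemma 3

*Coming to rest.* Say that $v_i$ is *at rest* at round $k$ if $a_i(k)=a_i(k-1)$. A camera at rest stays at rest until it explores. A camera that moves without exploring has just seen its utility strictly decrease. Since $U_i$ takes at most $Q=q^3$ values, a camera is at rest after any $Q$ consecutive rounds without exploration, whatever the other cameras do.

*The coupling.* Put $h=-\log(1-\varepsilon)\in[\varepsilon,2\varepsilon]$, $N=\lceil T/h\rceil$ and $k_0=k-N\ge Q+2$. Give each camera a rate-one Poisson clock on $\mathbb R$. Attach two independent uniform marks to each ring, one for proposal and one for acceptance.

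Let a camera explore at round $k_0+u$ exactly when its clock rings in $((u-1)h,uh]$. This has probability $\varepsilon$. The marks of the first such ring determine the explored action and the keep-or-return decision in the following round. All other decisions use fresh randomness. This realizes PHPIP.

Start $X$ from $a(k_0)$ and drive it by the same marked rings at positive times. These rings are independent of $a(k_0)$.

Let $R=\lceil8T\rceil$, and let $I$ be the set of cameras within distance $R+1$ of $j$. We exclude three events:

1. A clock in $I$ rings during $[-Qh,0]\cup[T-2h,T+h]$.
2. Two rings in $I$ during $[0,T]$ are within $(Q+3)h$ of each other.
3. On one side of $j$, the cameras at distances $R,R-1,\dots,1$ have rings in this order during $(0,T]$.

Their probabilities are $O(Rh)$, $O(R^2Th)$ and at most $2T^R/R!\le2e^{-T}$, respectively.

*Agreement.* Outside these events, all cameras of $I$ are at rest at round $k_0$ and just before each later exploration in $I$ up to round $k$. Suppose the explorer is within distance $R$ of $j$. Its proposal is uniform among the neighbors of its action. The adjacent cameras do not move, so its utility change is $s$ times the unilateral change of $\Phi$. In the next round it therefore applies exactly the acceptance rule of $X$. If it returns, its utility rises and it then stays. The last such decision is completed by round $k$.

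Compare the two processes after each completed exploration. A camera within distance $R$ of $j$ can first disagree with $X$ only at one of its own rings, and only if an adjacent camera already disagrees. A disagreement must therefore begin at distance $R+1$. It can come within distance $1$ of $j$ only through event 3. ∎

## Appendix D: Proof of Lemma 4

A mode step changes only the term $g(\sigma_i)$ of $\Phi$, which gives the first claim. The rates are $\kappa\lambda^{42}/4$ from $0$ to each odd mode, $\kappa\lambda^{41}/4$ from $2$ to each odd mode, and $1/4$ from each odd mode to each even mode. The stationary law is thus proportional to $(1,\kappa\lambda^{42},\lambda,\kappa\lambda^{42})$.

From every mode, the chain is at $0$ one time unit later with probability at least $c_0\lambda^{41}$, for a constant $c_0>0$. Its distance from stationarity at time $t_0$ is therefore at most $(1-c_0\lambda^{41})^{\lfloor t_0\rfloor}=O(e^{-c_0/\lambda})$. ∎

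## Appendix E: Proof of Lemma 5

*Step 1: faults disappear.* Let $M$ be the number of faults. A step that increases $M$ is a carry whose buffers were all fault-free. It changes $\Psi$ by at most $-42+1+2=-39$. Deleting all such transitions therefore changes the law up to time $t_1$ by at most $\ell t_1\lambda^{39}=O(\lambda)$. We work with this modified process, in which $M$ never increases.

Suppose $x_i=-1$. Either carry of camera $i$ removes this fault. Since $K+2\ge3$, at least one of the two creates no fault in buffer $i+1$. That carry raises $\Psi$, so it is accepted. It becomes available after at most two non-carry steps, each accepted with probability at least $\kappa\lambda$.

With probability at least a constant times $\lambda^2$, camera $i$ performs exactly this sequence within one time unit while cameras $i\pm1$ make no proposal. Hence $M$ reaches zero in expected time $O(\ell\lambda^{-2})=O(\lambda^{-4})$. By Markov's inequality, $M=0$ at time $\lambda^{-5}$ with probability $1-O(\lambda)$.

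It remains to study the fault-free chain at time $t=\lambda^{-36}$, from an arbitrary state. This chain is reversible for (6). A step $y\to y'$ has conductance $\min\{\pi(y),\pi(y')\}/4$, and
$$\log(1/\min\pi)=O\big(\ell^2+\ell\log(1/\lambda)\big)=O(\lambda^{-4}). \tag{8}$$

*Step 2: a path that removes one particle.* A *turn* consists of three consecutive forward steps of one camera. It restores the phase and contains exactly one carry.

Let $y$ satisfy $x_j\ge1$. Cut $\{j,\dots,\ell\}$ into segments by separating $i-1$ from $i$ whenever $i>j$ and $x_i<K$ in $y$. Process the segments from left to right. Within each segment, let the cameras make one turn each, from right to left.

This path is fault-free. When a segment is reached, its first buffer is nonempty: it is either buffer $j$, or it has received a particle from the preceding segment. Its other buffers are full. The buffer after the segment, if there is one, is not full. So the rightmost camera can turn, and each turn makes room for the next.

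The path has length $m=3(\ell-j+1)$. Its endpoint $y^m$ is $y$ with $x_j$ lowered by one, so (6) gives
$$\pi(y)=\rho\,\pi(y^m). \tag{9}$$

The three steps of a turn multiply $\pi$, in some order, by $(\kappa\lambda)^{-1}$, $(\kappa\lambda)^{-1}$ and $\kappa\lambda^2$. For camera $\ell$ the last factor is $\kappa\lambda^3$. A completed turn thus multiplies $\pi$ by $1/\kappa$, or by $\lambda/\kappa$ for camera $\ell$. It follows that $\pi\ge\kappa\lambda^3\pi(y)$ along the whole path, and we may take $\theta=\kappa\lambda^3/4$.

The index $u$ and the endpoints of the current segment determine how many steps each camera has made. These steps can be undone to recover $y$ from $y^u$. We may therefore take $J=\ell^2$.

*Step 3: the law of the buffer.* By (8) and Lemma 2(i), some $t'\in[t-\lambda^{-16},t]$ has $\mathcal D(\nu_{t'})=O(\lambda^{12})$. Lemma 2(iii) and (9) give
$$\sum_{y:\,x_j\ge1}\Big(\sqrt{\nu_{t'}(y)}-\sqrt{\rho\,\nu_{t'}(y^m)}\Big)^2=O(\ell^4\lambda^{-3}\lambda^{12})=O(\lambda).$$

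Write $P_x=\nu_{t'}(x_j=x)$. The map $y\mapsto y^m$ is a bijection from $\{x_j=x\}$ onto $\{x_j=x-1\}$. The triangle inequality for the Euclidean norm yields
$$\big|\sqrt{P_x}-\sqrt{\rho P_{x-1}}\big|=O(\sqrt\lambda),\qquad1\le x\le K.$$
If $\rho\le1$, iterating upward gives $P_x=\rho^xP_0+O(\sqrt\lambda)$. If $\rho>1$, dividing by $\sqrt\rho$ and iterating downward gives $P_x=\rho^{x-K}P_K+O(\sqrt\lambda)$. Since the $P_x$ sum to one, in both cases $P_x=G_\rho(x)+O(\sqrt\lambda)$.

The total jump rate is at most $\ell$. By Lemma 2(ii),
$$\|\nu_t-\nu_{t'}\|_{TV}\le\sqrt\ell\,\lambda^{-16}/\sqrt t=O(\lambda),$$
so the same estimate holds at time $t$.

*Step 4: the phase.* In the fault-free chain, $p_j$ leaves $2$ at rate at most $\lambda$. From $0$ or $1$ it advances at rate $1/4$, whatever the other coordinates are. Hence $b(u)=\mathrm{Prob}[p_j(u)\ne2]$ satisfies $b(u+1)\le(1-c_1)b(u)+\lambda$ for a constant $c_1>0$. Thus $b(t)=O(\lambda)$, which together with Step 3 proves the lemma. ∎

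## References

[1] T. Hatanaka, Y. Wasa and M. Fujita, "Cooperative environmental monitoring for PTZ visual sensor networks: A payoff-based learning approach," arXiv:1302.2017, 2013.

[2] T. Goto, T. Hatanaka and M. Fujita, "Payoff-based inhomogeneous partially irrational play for potential game theoretic cooperative control of multi-agent systems," arXiv:1107.4838, 2011.

[3] M. Zhu and S. Martínez, "Distributed coverage games for energy-aware mobile sensor networks," *SIAM J. Control Optim.*, vol. 51, 2013.

[4] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games Econ. Behav.*, vol. 75, 2012.

[5] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[6] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, 1993.

[7] H. P. Young, "The dynamics of social innovation," *Proc. Natl. Acad. Sci.*, vol. 108, 2011.

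[8] O. Candogan, A. Ozdaglar and P. A. Parrilo, "Dynamics in near-potential games," arXiv:1107.4386, 2011.

[9] A. Maddux, R. Ouhamma and M. Kamgarpour, "Finite-time convergence to an ε-efficient Nash equilibrium in potential games," arXiv:2405.15497, 2024.

[10] K. Binmore and L. Samuelson, "Muddling through: Noisy equilibrium selection," *J. Econ. Theory*, vol. 74, 1997.

[11] W. H. Sandholm, "Orders of limits for stationary distributions, stochastic dominance, and stochastic stability," *Theor. Econ.*, vol. 5, 2010.

[12] J. Miękisz, "Stochastic stability in spatial games," arXiv:cond-mat/0409647, 2004; and "Statistical mechanics of spatial evolutionary games," *J. Phys. A*, vol. 37, 2004.

[13] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[14] R. A. Blythe, M. R. Evans, F. Colaiori and F. H. L. Essler, "Exact solution of a partially asymmetric exclusion model using a deformed oscillator algebra," *J. Phys. A*, vol. 33, 2000.

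[15] M. R. Evans, Y. Kafri, H. M. Koduvely and D. Mukamel, "Phase separation in one-dimensional driven diffusive systems," *Phys. Rev. Lett.*, vol. 80, 1998.

[16] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Commun. Math. Phys.*, vol. 23, 1971.

[17] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems*. Springer, 1999.

[18] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Ann. Appl. Probab.*, vol. 1, 1991.
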